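\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newtheorem{algo}{Algorithm}
\def\RR{\mathbb R}\def\ZZ{\mathbb Z}\def\QQ{\mathbb Q}
\def\Proj{\mathtt{Proj}}\def\Bp{\mathtt{Bp}}\def\Hp{\mathtt{Hp}}\def\Rp{\mathtt{Rp}}
\def\Res{\operatorname{Res}}\def\Ext{\operatorname{Ext}}\def\sqrf{\operatorname{sqrf}}

\title{Discarding Resultants by a Rank Test in CAD Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rules of Chernikov and Kohler make Fourier--Motzkin elimination singly exponential by discarding inequalities according to the inputs they come from. We extend these rules to the projection operators of Collins and Lazard for cylindrical algebraic decomposition (CAD), with the Jacobian matrix in place of the coefficient matrix. The pruned projection need not define a CAD, but it still yields a sample point in every connected component of every sign condition. No genericity or change of coordinates is needed. For $s$ polynomials of fixed degree in a fixed number of variables, the size of the projection after $m$ steps falls from order $s^{2^m}$ to $O(s^{m+1})$, and this exponent is optimal. The dependence on the degree remains doubly exponential in general.

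The proof rests on a Helly-type theorem, which also allows each small subfamily to be projected in its own variable order. When each input polynomial contains at most two variables, this makes the number and degrees of the projection polynomials, and the number of sample points, singly exponential. In contrast, the gcd projection of Han, Dai and Xia can be doubly exponential on such inputs, and also on single polynomials of bounded degree.
\end{abstract}

\section{Introduction}

Cylindrical algebraic decomposition (CAD), due to Collins \cite{collins}, removes the variables of a polynomial system one at a time, using coefficients, discriminants and resultants. Smaller projection operators were given by Hong \cite{hong}, McCallum \cite{mccallum}, Brown \cite{brown} and Lazard \cite{lazard,mpp}. All of them take the resultant of every pair, so $s$ polynomials can become of the order of $s^{2^m}$ polynomials after $m$ steps. The double exponent can be lowered when there are equational constraints \cite{ebd,demu,dem} or a shallow elimination tree \cite{lxzz}. As far as we know, no published operator of this kind avoids this growth in $s$ on all inputs.

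Han, Dai and Xia \cite{hdx} saw that many projection factors are artefacts of the variable order, and that they can be dropped if one gives up cylindricity. Their operator $\Hp$ takes the gcd over all orders and still finds a point in every open component; see also \cite{hdhx}. A similar intersection over orders is used for Feynman integrals \cite{fbrown}. This raises a natural question. Can discarding factors and mixing orders change the growth of the projection in the worst case?

We show that it can, although not through the gcd. Call the set of inputs from which a projection factor was derived its \emph{history}. Let the input be $s$ polynomials of degree at most $d$ in $n$ variables.

\begin{enumerate}
\item A resultant can be skipped whenever its history fails a Jacobian rank test. In particular, after $m$ steps every history with more than $m+1$ members can be discarded. The remaining polynomials need not define a CAD, but they give sample points in all components of all sign conditions, of every dimension. For fixed $n$ and $d$ there are $O(s^{m+1})$ of them (Theorem~\ref{thm:main}), and the exponent is optimal (Example~\ref{ex:sharp}).
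\item Each subfamily that passes the test can be projected in its own order (Theorem~\ref{thm:orders}). If each input contains at most two of the $m$ eliminated variables, suitable orders give polynomials whose degrees sum to at most $(2sd)^{10m}$ (Theorem~\ref{thm:two}).
\item Inputs of that same kind can be doubly exponential for every single order and for $\Hp$. The operator $\Hp$ is doubly exponential even on some polynomials of bounded degree (Theorem~\ref{thm:lower}). Its doubly exponential complexity was asserted in \cite{hdx} without a proof of the lower bound.
\end{enumerate}

For linear inequalities, the first statement is the classical pruning of Fourier--Motzkin elimination by Chernikov \cite{chernikov} and Kohler \cite{kohler}; see also \cite{imbert}. Their proofs use convexity, which is not available here. The work closest to our proof is that of Basu \cite{basu}, in the tradition of Helly's topological theorem \cite{helly}. He bounds the number of stable homotopy types in a family of arrangements in $\RR^m$ by looking only at intersections of at most $m+1$ sets. We take from him the idea of cutting off a Mayer--Vietoris construction at the dimension. Our Theorem~\ref{thm:helly} replaces the dimension by a rank and covers arbitrary sign conditions. Its hypothesis is supplied by CAD projection and has the same form as its conclusion, so it can be applied after every step.

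Other methods already have singly exponential bounds in $s$. They include vertical decomposition \cite{cegs} and the critical point method \cite{bpr96,bpr}. The latter is singly exponential in $d$ as well, and we do not improve its running time. Our point is that its exponent $m+1$ is reached by ordinary CAD projection, simply by leaving out resultants.

Section~2 explains the rule on an example, and Section~3 collects the facts we need. Section~4 proves the Helly-type theorem and the rule. Section~5 treats different orders for different subfamilies. Section~6 gives the lower bounds, and Section~7 concludes.

\section{Main idea}

\begin{example}\label{ex:idea}
Let
\[
f_1=z-y^2,\quad f_2=z-1,\quad f_3=z+y-x+2,\quad f_4=z-y+x+2 .
\]
We regard these as four curves in the $(y,z)$-plane that move with $x$, and we apply Collins' operator.

Step 1. Eliminating $z$ gives, up to constants, the resultants $r_{ij}$ with history $\{i,j\}$:
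\begin{align*}
r_{12}&=y^2-1,& r_{13}&=y^2+y-x+2,& r_{14}&=y^2-y+x+2,\\
r_{34}&=y-x,& r_{24}&=y-x-3,& r_{23}&=y-x+3.
\end{align*}

Step 2. Eliminating $y$ gives the factors $4x\pm7$ from discriminants. Pairs that share an index give $x\pm2$, $x\pm4$ and $x^2+2$. The three pairs with history $\{1,2,3,4\}$ give $x\pm1$ and $x^2\pm6x+14$.

The rule says that these last three resultants need not be computed. At $x=\pm1$, a common point of $f_1,f_2$ and a common point of $f_3,f_4$ have the same $y$-coordinate. This matters for cylindricity, but it creates or destroys no sign condition.
\end{example}

\begin{rem}
Among $s$ curves, of the order of $s^4$ resultants are skipped and $s^3$ are kept. For hypersurfaces in general position in $\RR^m$, it is clear that each event in a one-parameter family involves at most $m+1$ of them. The difficulty is to prove this when the hypersurfaces are singular, meet non-transversally, escape to infinity or contain whole fibres. We must also show that a factor discarded at one step is not needed at a later one. Both are handled by keeping track of the compactly supported cohomology of the fibres. Cohomology appears only in the proofs and is never computed.
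\end{rem}

\section{Preliminaries}

Let $F=(f_1,\dots,f_s)$ be a family of nonconstant polynomials in $\ZZ[x_1,\dots,x_n]$ of total degree at most $d$, with $n\ge2$. For $I\subseteq\{1,\dots,s\}$ put $F_I=(f_i)_{i\in I}$. A \emph{level} is an integer $k$ with $1\le k\le n$. At level $k$ we write $m=n-k$, and $\pi_k:\RR^n\to\RR^k$ forgets the last $m$ coordinates. The fibre of $X\subseteq\RR^n$ over $\alpha\in\RR^k$ is $X_\alpha$.

\begin{defn}
A \emph{sign set} of $F$ is a nonempty set obtained by prescribing a sign in $\{-,0,+\}$ for every $f_i$. A \emph{basic set} of $F$ is a set defined by finitely many conditions $\pm f_i\ge0$, possibly none. The \emph{weight} $w(A)$ of a finite set $A$ of nonzero polynomials is the sum of their total degrees.
\end{defn}

\begin{defn}\label{def:proj}
Let $A$ be a finite set of nonconstant irreducible polynomials in $x_1,\dots,x_k,y$, taken up to constant factors. Put
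\[
\Proj(A)=\bigcup_{g\in A}\Proj_1(g)\ \cup\bigcup_{g,g'\in A,\ g\ne g'}\Proj_2(g,g').
\]
If $g$ is free of $y$, then $\Proj_1(g)=\{g\}$ and pairs containing $g$ contribute nothing. Otherwise $\Proj_1$ and $\Proj_2$ consist of the nonconstant irreducible factors of the nonzero polynomials in one of the following two lists, formed with respect to $y$. Each choice comes with its own meaning of \emph{region} and \emph{invariant}.

\emph{Collins.} Take the reducta of $g$, stopping at the first one whose leading coefficient is a nonzero constant. $\Proj_1$ uses their leading coefficients and the principal subresultant coefficients of each reductum with its derivative. $\Proj_2$ uses the principal subresultant coefficients of a reductum of $g$ with a reductum of $g'$. A region is a connected, locally closed semi-algebraic set. Invariant means of constant sign.

\emph{Lazard.} $\Proj_1$ uses the leading coefficient, the trailing coefficient and the discriminant. $\Proj_2$ uses the resultant. A region is a connected semi-algebraic analytic submanifold. Invariant means of constant Lazard valuation, that is, the lexicographically least exponent in the Taylor expansion is the same at all points. On a region this implies constant sign.
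\end{defn}

Statements that name neither operator hold for both.

\begin{thm}[{\cite{collins}, \cite[Section 5.1]{bpr}; \cite{mpp}}]\label{thm:stack}
Suppose that $\Proj(A)$ is invariant on a region $C\subseteq\RR^k$. Then there are continuous semi-algebraic functions $\theta_1<\dots<\theta_t$ on $C$, $t\ge0$, whose graphs, and the sectors into which they cut $C\times\RR$, are regions on which $A$ is invariant.
\end{thm}

A single line $\{\alpha\}\times\RR$ is cut by at most $w(A)$ points into intervals on which $A$ is invariant. One takes the roots of the nonzero specializations in Collins' case, and of the Lazard evaluations in Lazard's. The resultant of polynomials of total degrees $a$ and $b$ has total degree at most $ab$. Hence Lazard's operator satisfies
\begin{equation}\label{eq:weight}
w(\Proj(A))\le w(A)^2+w(A)\le 2w(A)^2 .
\end{equation}

\begin{defn}[\cite{hdx}]
Let $\sqrf(g)$ be the squarefree part of $g\ne0$. Put $\Bp(g,y)=\Res_y(\sqrf(g),\partial_y\sqrf(g))$ if $y$ occurs in $g$, and $\Bp(g,y)=g$ otherwise. For a set $Y$ of variables define
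\[
\Hp(f,\emptyset)=f,\qquad \Hp(f,Y)=\gcd_{y\in Y}\Bp(\Hp(f,Y\setminus\{y\}),y).
\]
\end{defn}

We use sheaves of vector spaces over $\Lambda=\ZZ/2$. For a locally closed set $X$, let $\Lambda_X$ be the constant sheaf on $X$, extended by zero. A bounded complex is \emph{lisse} if its cohomology sheaves are locally constant of finite rank. For a locally closed semi-algebraic set $X\subseteq\RR^n$ put
\[
K_k(X)=R(\pi_k)_!\,\Lambda_X .
\]
The following facts are standard for locally closed semi-algebraic sets \cite[Chapters II and VIII]{ks}.

\begin{itemize}
\item[(S1)] Direct image with proper supports commutes with base change and composition. In particular, the cohomology of $K_k(X)$ at $\alpha$ is $H_c^*(X_\alpha;\Lambda)$.
\item[(S2)] If $U$ is open with complement $Z$, every complex $K$ lies in a distinguished triangle $K\otimes\Lambda_U\to K\to K\otimes\Lambda_Z\to$.
\item[(S3)] Lisse complexes are closed under shifts, cones and direct summands.
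\item[(S4)] $K_k(X)$ is lisse on $C$ if and only if $\gamma^{-1}K_k(X)$ is lisse for every continuous semi-algebraic path $\gamma:[0,1]\to C$.
\end{itemize}

To see (S4), use Hardt's theorem \cite[Section 9.3]{bcr} to triangulate $C$ so that the cohomology sheaves are constant of finite rank on the open simplices. Such a sheaf is locally constant exactly when all its maps from a face to an adjacent simplex are isomorphisms. Each of these maps is seen along a segment.

Compactly supported cohomology does not detect every nonempty set; it vanishes for $[0,1)$. It does detect the sets we need.

\begin{lem}\label{lem:top}
Let $W$ be a nonempty semi-algebraic set of dimension $e$ that is open in a real algebraic set. Then $H_c^e(W;\Lambda)\ne0$, and $H_c^q(W;\Lambda)=0$ for $q>e$.
\end{lem}

\begin{proof}
Triangulate $W$ by finitely many open simplices. As $W$ is locally compact, the cochain complex on these simplices computes $H_c^*(W;\Lambda)$. This gives the vanishing and the case $e=0$. Suppose that an $(e-1)$-simplex of $W$ is a face of exactly $\nu$ simplices of dimension $e$. The link of one of its points is the join of $S^{e-2}$ with $\nu$ points, whose Euler characteristic is congruent to $\nu$ modulo $2$. By Sullivan's theorem \cite{sullivan}, every link in a real algebraic set has even Euler characteristic. So $\nu$ is even. Every coboundary of degree $e$ therefore has an even number of terms, and a single $e$-simplex gives a nonzero class.
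\end{proof}

\section{Pruned projection}

\begin{defn}[Cohomologically delineable]
Let $C\subseteq\RR^k$ be locally closed and semi-algebraic. The family $F$ is \emph{c-delineable} on $C$ if $K_k(X)$ is lisse on $C$ for every basic set $X$ of $F$. A finite set $P\subseteq\ZZ[x_1,\dots,x_k]$ of nonconstant irreducible polynomials \emph{controls $F$ at level $k$} if $F$ is c-delineable on every region on which $P$ is invariant.
\end{defn}

Being c-delineable is local on $C$ and does not depend on the order of $x_{k+1},\dots,x_n$. The empty family is c-delineable everywhere. The irreducible factors of $F$ control $F$ at level $n$. We need three further properties.

\begin{prop}[lifting property]\label{prop:lift}
Let $F$ be c-delineable on a connected set $C$, let $\sigma$ be a sign set of $F$, and let $W$ be a connected component of $\sigma\cap(C\times\RR^m)$. Then $\pi_k(W)=C$, and all fibres of $W$ have the same dimension.
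\end{prop}

\begin{proof}
Consider the sets $X\cap\{g_1<0,\dots,g_p<0\}$, with $X$ basic and each $g_i$ of the form $\pm f_l$. Such a set is obtained from $X\cap\{g_1<0,\dots,g_{p-1}<0\}$ by removing the closed part where $g_p\ge0$. By induction on $p$, (S2) and (S3), its complex $K_k$ is lisse on $C$. Sign sets are of this form.

Since $W$ is open and closed in $\sigma\cap(C\times\RR^m)$, the complex $K_k(W)|_C$ is a direct summand of $K_k(\sigma)|_C$, so it is lisse. Hence $\dim H_c^q(W_\alpha;\Lambda)$ is independent of $\alpha\in C$ for every $q$. Each $W_\alpha$ is open in a real algebraic set, and at least one is nonempty. Lemma~\ref{lem:top} gives both claims.
\end{proof}

\begin{algo}[{\tt Lift}]\label{alg:lift}
\emph{Input:} sets $Q_k\subseteq\ZZ[x_1,\dots,x_k]$ for $1\le k\le n$. \emph{Output:} a finite subset of $\RR^n$.

Start with the single point of $\RR^0$. For $k=1,\dots,n$ and each current point $\alpha\in\RR^{k-1}$, cut $\{\alpha\}\times\RR$ into at most $2w(Q_k)+1$ points and open intervals on which $Q_k$ is invariant. Replace $\alpha$ by one point from each piece.
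\end{algo}

\begin{prop}[sample property]\label{prop:sample}
If $Q_k$ controls $F$ at level $k$ for every $k$, then the output of {\tt Lift} meets every connected component of every sign set of $F$.
\end{prop}

\begin{proof}
Let $V$ be a component of a sign set $\sigma$, and suppose that $V_\alpha\ne\emptyset$ for a current point $\alpha\in\RR^{k-1}$. Then $V$ meets $C\times\RR^m$ for some piece $C$ of the line over $\alpha$. So $V$ contains a component of $\sigma\cap(C\times\RR^m)$. The piece $C$ is a region on which $Q_k$ is invariant. By Proposition~\ref{prop:lift}, $V$ has a point over the sample chosen in $C$. Induction on $k$ finishes the proof.
\end{proof}

\begin{prop}[transitive property]\label{prop:trans}
If $P$ controls $F$ at level $k+1$, with $k\ge1$, then $\Proj(P)$ controls $F$ at level $k$.
\end{prop}

\begin{proof}
Let $\Proj(P)$ be invariant on a region $C$, let $X$ be basic, and let $K$ be the restriction of $K_{k+1}(X)$ to $C\times\RR$. Write $p:C\times\RR\to C$ for the projection. The complex $K$ is lisse on each graph or sector $D$ from Theorem~\ref{thm:stack}, and $D$ is homeomorphic over $C$ to $C$ or to $C\times\RR$.

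A locally constant sheaf on $C\times\RR$ has the form $p^{-1}L$ with $L$ locally constant, and $Rp_!\,p^{-1}L=L[-1]$. Applying this to the cohomology sheaves of $K|_D$ and using (S3), we see that $Rp_!(K\otimes\Lambda_D)$ is lisse. Now apply (S2) to the union of the sectors. It follows that $Rp_!K=K_k(X)|_C$ is lisse.
\end{proof}

We now define the rank test.

\begin{defn}[Admissible]\label{def:adm}
A set $I\subseteq\{1,\dots,s\}$ is \emph{admissible at level $k$} if, for some $i\le k$, the Jacobian matrix
\[
\frac{\partial F_I}{\partial(x_i,x_{k+1},\dots,x_n)}
\]
has rank $|I|$ over $\QQ(x_1,\dots,x_n)$.
\end{defn}

Singletons are admissible, and subsets of admissible sets are admissible. A set admissible at one level is admissible at all lower levels. An admissible set has at most $m+1$ elements.

\begin{lem}\label{lem:dim}
Suppose that $I$ is not admissible at level $k$, and let $\gamma:[0,1]\to\RR^k$ be a continuous semi-algebraic path. Then the image of the map $[0,1]\times\RR^m\to\RR^I$, $(t,y)\mapsto F_I(\gamma(t),y)$, has dimension less than $|I|$.
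\end{lem}

\begin{proof}
The path is smooth outside finitely many values of $t$. Where it is smooth, the $t$-column of the Jacobian is $\sum_{i\le k}\gamma_i'(t)\,\partial F_I/\partial x_i$. Thus every minor of order $|I|$ is a linear combination of minors of that order of the matrices in Definition~\ref{def:adm}, and these vanish identically. For each exceptional $t$, the map $y\mapsto F_I(\gamma(t),y)$ also has rank less than $|I|$ everywhere. By Sard's theorem the image has measure zero. As it is semi-algebraic, the claim follows.
\end{proof}

\begin{lem}[splitting]\label{lem:split}
Let $Y$ be a compact semi-algebraic set of dimension less than $r$, with closed semi-algebraic subsets $A_1,\dots,A_r$. Put $A_T=\bigcap_{i\in T}A_i$ and $A=A_1\cap\dots\cap A_r$. Let $M$ be the Mayer--Vietoris complex without its last term,
\[
M=\Big[\Lambda_Y\to\bigoplus_{|T|=1}\Lambda_{A_T}\to\dots\to\bigoplus_{|T|=r-1}\Lambda_{A_T}\Big],
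\]
placed in degrees $0,\dots,r-1$. Then $\Lambda_A[1-r]$ is a direct summand of $M$ in the derived category of sheaves on $Y$.
\end{lem}

\begin{proof}
Let $U=Y\setminus\bigcup_iA_i$. The full complex $N=\bigotimes_i[\Lambda_Y\to\Lambda_{A_i}]$ is quasi-isomorphic to $\Lambda_U$, and there is an exact sequence
\[
0\to\Lambda_A[-r]\to N\to M\to0 .
\]
In the derived category its first map is an element of $\Ext^r(\Lambda_A,\Lambda_U)$. If this group vanishes, the triangle splits and $M\cong\Lambda_U\oplus\Lambda_A[1-r]$.

Triangulate $Y$ compatibly with the $A_i$. For an open simplex $\tau$ with inclusion $\iota:\tau\to Y$, we have $\Lambda_{\bar\tau}=R\iota_*\Lambda$, because small balls meet $\tau$ in convex sets. By adjunction,
\[
\Ext^q(\Lambda_A,\Lambda_{\bar\tau})=\Ext^q(\Lambda_A|_\tau,\Lambda)=0\qquad(q>0),
\]
since $\tau$ is contractible and $\Lambda_A|_\tau$ is $\Lambda$ or $0$. The sheaf $\Lambda_\tau$ has a resolution of length $\dim\tau$ whose $i$th term is the sum of the $\Lambda_{\bar\upsilon}$ over the faces $\upsilon$ of $\tau$ of codimension $i$. Hence $\Ext^q(\Lambda_A,\Lambda_\tau)=0$ for $q>\dim\tau$, and in particular for $q=r$. Finally, $\Lambda_U$ is an iterated extension of sheaves $\Lambda_\tau$.
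\end{proof}

\begin{thm}[Helly property]\label{thm:helly}
Let $C\subseteq\RR^k$ be locally closed and semi-algebraic. If $F_I$ is c-delineable on $C$ for every $I$ admissible at level $k$, then $F$ is c-delineable on $C$.
\end{thm}

\begin{proof}
Let $X$ be a basic set given by $p$ inequalities. We prove by induction on $p$ that $K_k(X)$ is lisse on $C$. Let $I$ be the set of indices of the polynomials that occur. If $I$ is admissible, which includes the case $p=0$, the hypothesis applies.

Otherwise put $r=|I|$. Choose one of the given inequalities for each index in $I$, and write them as $g_1\ge0,\dots,g_r\ge0$. Let $B$ be the set defined by the remaining inequalities. For a proper subset $T$ of $\{1,\dots,r\}$, the set
\[
X_T=B\cap\{g_i\ge0:\ i\in T\}
\]
is given by fewer than $p$ inequalities, so $K_k(X_T)$ is lisse on $C$.

Fix a continuous semi-algebraic path $\gamma$ in $C$. Define $\varphi:[0,1]\times\RR^m\to[-1,1]^r$ by
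\[
\varphi_i(t,y)=\frac{g_i(\gamma(t),y)}{1+|g_i(\gamma(t),y)|}.
\]
By Lemma~\ref{lem:dim}, the closure $Y$ of its image has dimension less than $r$. Apply Lemma~\ref{lem:split} with $A_i=\{z\in Y:z_i\ge0\}$. Let $B'\subseteq[0,1]\times\RR^m$ be the preimage of $B$, let $\pi$ be the projection to $[0,1]$, and consider the triangulated functor
\[
\Phi(G)=R\pi_!\big(\varphi^{-1}G\otimes\Lambda_{B'}\big).
\]
By base change, $\Phi(\Lambda_{A_T})=\gamma^{-1}K_k(X_T)$, where $A_\emptyset=Y$, and $\Phi(\Lambda_A)=\gamma^{-1}K_k(X)$. So $\Phi$ sends every term of $M$ to a lisse complex. By (S3), $\Phi(M)$ is lisse, and so is its direct summand $\gamma^{-1}K_k(X)[1-r]$. Since $\gamma$ was arbitrary, (S4) completes the induction.
\end{proof}

The pruned operator $\Rp$ works with pairs $(g,H)$, where $g$ is a polynomial and $H$ is a history. A polynomial obtained with several histories is stored with all of them.

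\begin{algo}[$\Rp$]\label{alg:rp}
\emph{Input:} $F$. \emph{Output:} sets $P_j\subseteq\ZZ[x_1,\dots,x_{n-j}]$ for $0\le j<n$.
\begin{enumerate}
\item Let $L_0$ consist of the pairs $(g,\{i\})$ with $g$ a nonconstant irreducible factor of $f_i$.
\item For $j=1,\dots,n-1$, eliminate $x_{n-j+1}$ and form $L_j$ as follows.
\begin{enumerate}
\item For $(g,H)\in L_{j-1}$, include $(h,H)$ for all $h\in\Proj_1(g)$.
\item For $(g,H),(g',H')\in L_{j-1}$ such that $g\neq g'$ and $H\cup H'$ is admissible at level $n-j$, include $(h,H\cup H')$ for all $h\in\Proj_2(g,g')$.
\end{enumerate}
\item Let $P_j$ be the set of polynomials that occur in $L_j$.
\end{enumerate}
\end{algo}

Let $a_j$ be the number of nonempty sets admissible at level $n-j$, and let $\rho$ be the rank of the full Jacobian matrix of $F$. Then
\[
a_j\le s^{\min(j+1,\rho)}.
\]
We can now prove our main theorem.

\begin{thm}\label{thm:main}
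For every family $F$ and every $0\le j<n$, the following hold.
\begin{enumerate}
\item $P_j$ controls $F$ at level $n-j$. Consequently {\tt Lift}, applied to $Q_k=P_{n-k}$, finds a point in every connected component of every sign set of $F$.
\item For fixed $n$ and $d$, we have $w(P_j)=O(a_j)=O(s^{j+1})$. For Lazard's operator,
\[
w(P_j)\le a_j\,(18d)^{2^j}.
\]
\item For Collins' operator and $d=1$, the set $P_j$ consists of at most $a_j$ linear polynomials.
\end{enumerate}
\end{thm}

\begin{proof}
For any $I$, let $P_j(I)$ be the set of $g$ such that $(g,H)\in L_j$ for some $H\subseteq I$.

(1) We show by induction on $j$ that $P_j(I)$ controls $F_I$ at level $n-j$ for \emph{every} $I$, admissible or not. This is clear for $j=0$. Let $j\ge1$, and let $P_j(I)$ be invariant on a region $C$. Take $J\subseteq I$ admissible at level $n-j$. All subsets of $J$ are admissible, so step 2(b) skips no pair whose histories lie in $J$. Therefore
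\[
\Proj(P_{j-1}(J))\subseteq P_j(J)\subseteq P_j(I).
\]
By induction and Proposition~\ref{prop:trans}, $F_J$ is c-delineable on $C$. Theorem~\ref{thm:helly}, applied to $F_I$, shows that $F_I$ is c-delineable on $C$. The statement about {\tt Lift} is Proposition~\ref{prop:sample}.

(2) Every history in $L_j$ is admissible at level $n-j$. Thus $w(P_j)\le a_jW_j$, where $W_j$ is the maximum of $w(P_j(J))$ over $|J|\le j+1$. The set $P_j(J)$ is part of the ordinary iterated projection of at most $n$ polynomials, so $W_j$ is bounded in terms of $n$ and $d$.

For the explicit bound, note that histories in $L_{j-1}$ have at most $j$ elements. If $|J|\le j+1$, then $P_{j-1}(J)$ is a union of at most $j+1$ sets $P_{j-1}(J')$ with $|J'|\le j$. By \eqref{eq:weight}, $W_j\le2(j+1)^2W_{j-1}^2$. Since $W_0\le d$, the weighted inequality of arithmetic and geometric means gives
\[
W_j^{1/2^j}\le d\prod_{i\ge1}\big(2(i+1)^2\big)^{2^{-i}}\le2d\Big(\sum_{i\ge1}\frac{i+1}{2^i}\Big)^2=18d.
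\]

(3) All leading coefficients in step 2 are constants. By induction, if $(g,H)\in L_j$, then $g$ is a linear combination of $F_H$ in which the eliminated variables cancel. Their coefficient matrix has rank at least $|H|-1$. So $H$ determines $g$ up to a constant factor.
\end{proof}

\begin{rem}
The proof of (1) only needs the admissible pairs to be kept, so cheaper tests are valid too. One may skip a pair just when $|H\cup H'|>j+1$, as Chernikov does, and this already gives $O(s^{j+1})$. One may also skip it when $|H\cup H'|$ exceeds by at least two the number of eliminated variables occurring in $F_{H\cup H'}$, in the manner of Imbert.
\end{rem}

\begin{rem}
With Lazard's operator, {\tt Lift} produces at most $3^ns^{n(n+1)/2}(18d)^{2^n}$ points, whereas the usual bound for a CAD has $s^{2^n-1}$. It is noted in \cite{hdx} that the gcd gains nothing on symmetric input. The rank test is especially effective there. Symmetric polynomials of degree at most $d$ are polynomials in $d$ power sums, so $a_j\le s^d$ for all $j$.
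\end{rem}

Quantifier alternations are handled by restarting the histories after each block.

\begin{cor}\label{cor:qe}
Fix $n$ and $d$. Consider a prenex formula in the polynomials $F$, with at least one free variable and quantifier blocks of sizes $m_1,\dots,m_\omega$. Apply $\Rp$ with Collins' operator to one block at a time, taking each output as a new input family. This gives a set $P$ of $O(s^{(m_1+1)\cdots(m_\omega+1)})$ polynomials in the free variables. The truth value of the formula is constant on every connected component of every sign set of $P$.
\end{cor}

\begin{proof}
Let $S$ be a union of components of sign sets of $F$, and let $P'$ control $F$ at level $k$. A component $C$ of a sign set of $P'$ is a region on which $P'$ is invariant. If $C$ meets $\pi_k(S)$, then $C\subseteq\pi_k(S)$ by Proposition~\ref{prop:lift}. So $\pi_k(S)$ is a union of components of sign sets of $P'$. Taking complements handles universal quantifiers. Now iterate, using Theorem~\ref{thm:main} for each block.
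\end{proof}

\section{A projection order for each subfamily}

Theorem~\ref{thm:helly} requires no compatibility between the subfamilies. This allows a freer use of different orders than in \cite{hdx}.

\begin{thm}\label{thm:orders}
Fix a level $k<n$. For a nonempty admissible set $I$ and an order $o$ of $x_{k+1},\dots,x_n$, let $P_{I,o}$ be the iterated projection to level $k$ of the factors of $F_I$ in that order.
\begin{enumerate}
\item For any choice of orders $o(I)$, the set $\bigcup_IP_{I,o(I)}$ controls $F$ at level $k$.
\item Choose a nonempty set of orders for each $I$. Let $p_{I,o}$ be the product of the elements of $P_{I,o}$, and put $h_I=\gcd_op_{I,o}$. Let $Z$ be the union over $I$ of the sets of common real zeros of the polynomials $p_{I,o}/h_I$. For every component $U$ of $\{\prod_Ih_I\ne0\}$, the set $U\setminus Z$ is connected and dense in $U$, and $F$ is c-delineable on it.
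\end{enumerate}
\end{thm}

\begin{proof}
By Proposition~\ref{prop:trans}, $P_{I,o}$ controls $F_I$. So (1) follows from Theorem~\ref{thm:helly}. In (2), $Z$ is algebraic of codimension at least two, so $U\setminus Z$ is connected and dense; compare \cite[Lemma 2]{hdx}. Given $\alpha\in U\setminus Z$ and $I$, some $p_{I,o}$ has no zero on a ball around $\alpha$. The family $F_I$ is c-delineable on this ball. Hence it is c-delineable on $U\setminus Z$, and Theorem~\ref{thm:helly} applies again.
\end{proof}

An admissible subfamily can have a good order even when the whole family has none. Say that the empty graph has depth $0$. A graph has \emph{depth at most $h$} if each connected component has a vertex whose removal from it leaves a graph of depth at most $h-1$. The next lemma is a form of the elimination tree bound of \cite{lxzz}.

\begin{lem}\label{lem:depth}
Let $G$ be a graph of depth at most $h$ whose vertices are the variables to be eliminated. Suppose that any two of these variables that occur in the same polynomial of $A$ are adjacent. Then there is an order in which all iterated Lazard projections of $A$ have weight at most $\phi_h(w(A))$, where $\phi_h(w)=\frac12(2w)^{2^h}$.
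\end{lem}

\begin{proof}
We use induction on $h$, the case $h=0$ being clear. Let $G_1,G_2,\dots$ be the components, with distinguished vertices $v_1,v_2,\dots$. Let $A_i$ consist of the polynomials that contain a variable of $G_i$. These sets are disjoint. From $A_i$, first eliminate $G_i-v_i$ by induction and then eliminate $v_i$. By \eqref{eq:weight}, the weights stay at most $2\phi_{h-1}(w(A_i))^2=\phi_h(w(A_i))$.

Polynomials derived from $A_i$ contain no variable of another component. Hence the components can be treated one after another without interaction, and the remaining polynomials pass through unchanged. The bounds can be added, because $\phi_h$ is superadditive and $\phi_h(w)\ge w$ on the nonnegative integers.
\end{proof}

\begin{thm}\label{thm:two}
Let $k<n$, and suppose that each $f_i$ contains at most two of the $m$ variables $x_{k+1},\dots,x_n$. With Lazard's operator, the orders in Theorem~\ref{thm:orders}(1) can be chosen so that the controlling set has weight at most $(2sd)^{10m}$. Every intermediate projection set obeys the same bound.

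If each $f_i$ contains at most two variables altogether, then {\tt Lift}, applied to these sets, produces at most $3^n(2sd)^{5n^2}$ points. They meet every connected component of every sign set of $F$.
\end{thm}

\begin{proof}
Let $I$ be admissible. Form a graph on $x_{k+1},\dots,x_n$ with one edge for each member of $F_I$ that contains two of these variables. Consider a component with $e$ vertices. Its edges form an admissible set, and the matrices of Definition~\ref{def:adm} for this set have at most $e+1$ nonzero columns. So the component has at most $e+1$ edges. It is a spanning tree with at most two further edges, and deleting at most two vertices leaves a forest.

Every tree has a vertex whose removal leaves components of at most half its size. Hence the graph has depth at most $h=\lfloor\log_2m\rfloor+3$, and $2^h\le8m$. Lemma~\ref{lem:depth} gives an order in which all projections of $F_I$ have weight at most $(2sd)^{8m}$. There are at most $s^{m+1}\le s^{2m}$ nonempty admissible sets, which proves the first claim.

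For the second, do this at every level $k<n$, and use the factors of $F$ at level $n$. By Proposition~\ref{prop:sample} the output meets every component. Its size is at most $3sd\prod_{m=1}^{n-1}3(2sd)^{10m}\le3^n(2sd)^{5n^2}$.
\end{proof}

\begin{rem}
No assumption is made on the graph of the whole family, which may be complete. For linear inequalities, the reduction to subgraphs with at most two independent cycles is familiar from Shostak's loop residues \cite{shostak}.
\end{rem}

\section{Examples}

The first example shows that the exponent in Theorem~\ref{thm:main} cannot be lowered.

\begin{example}\label{ex:sharp}
Let $n=m+1$ and $q\ge2$. Take the $s=nq$ polynomials
\[
x_i-cq^{i-2}\quad(2\le i\le n),\qquad x_1-x_2-\dots-x_n-cq^{n-1},
\]
with integers $0\le c<q$. Every integer in $[0,q^n)$ is the first coordinate of a sign set that consists of one point. The conclusion of Proposition~\ref{prop:lift} fails on each open interval containing such an integer. Hence any set of polynomials in $x_1$ that guarantees this conclusion between its roots has weight at least $q^n=(s/n)^{m+1}$.
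\end{example}

The other two examples concern the gcd projection. The first of them uses repeated composition, as do the lower bounds in \cite{dh,bd}. The second is modelled on the iterated configurations of points and lines studied by Cooper and Walters \cite{cw}.

\begin{thm}\label{thm:lower}
\begin{enumerate}
\item Let $q\ge2$, let $F$ consist of the $s=n(n-1)q$ polynomials
\[
x_a-qx_b-c\qquad(a\ne b,\ c=0,\dots,q-1),
\]
and let $f$ be their product. For every set $Y$ of $j\le n-1$ variables, $\Hp(f,Y)$ has at least $q^{2^j}$ distinct rational linear factors. These factors also occur in the ordinary Collins and Lazard projections of $F$, for every order of $Y$.
\item There is an absolute constant $s_0$ with the following property. For all $n\ge2$ and $B\in\ZZ$, let
\[
f=\prod_{i=1}^{s_0}\big(x_1^2+\dots+x_n^2+(i-x_1-\dots-x_n)^2-B\big).
\]
Then for every set $Y$ of $j\le n-2$ variables, $\Hp(f,Y)$ has at least $4^{2^j}$ distinct irreducible factors.
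\end{enumerate}
\end{thm}

\begin{proof}
We use the following observation. Suppose that two distinct irreducible factors of $g$ contain $y$ and vanish at a common complex point. Then $\sqrf(g)$ and its $y$-derivative vanish there, so the nonzero polynomial $\Bp(g,y)$ vanishes at the projection of that point.

(1) For $j\le n-2$, we claim that $\Hp(f,Y)$ is divisible by $x_a-q^{2^j}x_b-c$ for all distinct $x_a,x_b\notin Y$ and all integers $0\le c<q^{2^j}$. This holds for $j=0$. For $j\ge1$, take any $y\in Y$ and put $Q=q^{2^{j-1}}$. By induction, $\Hp(f,Y\setminus\{y\})$ has the factors
\[
x_a-Qy-c_1,\qquad y-Qx_b-c_2\qquad(0\le c_1,c_2<Q).
\]
Its projection is therefore divisible by $x_a-Q^2x_b-(c_1+Qc_2)$. This holds for every $y\in Y$, so these factors survive the gcd.

For $j=n-1$, the same argument applies with $a=b$; the two displayed factors are distinct because $Q>1$. It gives the factors $(1-Q^2)x_a-c$ for $0\le c<Q^2$. Only resultants of pairs were used, so the argument also applies to the ordinary projections.

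(2) For $p=(a,b)\in\QQ^2$ and a set $V$ of at least two variables, put
\[
g_p^V=v+(u-a)^2-b,\qquad u=\sum_{x\in V}x,\quad v=\sum_{x\in V}x^2 .
\]
These quadrics are irreducible over $\QQ$, because their quadratic part is positive definite of rank at least two. Different points $p$ give non-proportional quadrics. Let $\Gamma_p$ be the parabola $v=b-(u-a)^2$ in the $(u,v)$-plane. Two distinct such parabolas meet in at most one point, which is rational. Put $E_0=\{(i,B):1\le i\le s_0\}$, and let $E_{j+1}$ be the set of intersection points of pairs of parabolas $\Gamma_p$ with $p\in E_j$.

Let $p''=(a'',b'')$ lie on $\Gamma_p$ and $\Gamma_{p'}$, with $p\ne p'$. Let $V=V'\cup\{y\}$, with $y\notin V'$ and $|V'|\ge2$. Extend any complex zero of $g_{p''}^{V'}$ by setting $y=a''-\sum_{x\in V'}x$. Then $(u,v)=p''$, so the extended point is a common zero of $g_p^V$ and $g_{p'}^V$. By the observation and induction, $\Hp(f,Y)$ is divisible by $g_p^V$ for all $p\in E_j$, where $V$ is the complement of $Y$. It remains to bound $N_j=|E_j|$ from below.

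The map $(u,v)\mapsto(u,v+u^2)$ turns the parabolas $\Gamma_p$ into distinct lines, of slope $2a$. Let $\mu_j$ be the largest number of lines from $E_j$ through one point of the projective plane. The dual form of Beck's theorem \cite{beck} states that $N$ real lines, at most $\mu\le N$ of them concurrent, have at least $c_0N(N-\mu)$ intersection points, where $c_0>0$ is absolute. At most $N$ of these points are at infinity. With $c=\min(c_0/4,1)$, it follows that
\begin{equation}\label{eq:beck}
N_{j+1}\ge cN_j^2\qquad\text{if } cN_j\ge4\text{ and }\mu_j\le N_j/2 .
\end{equation}
The points $(a,b)$ whose lines have a given direction lie on a vertical line. Those whose parabolas pass through a given point $(u_0,v_0)$ lie on the curve $b=v_0+(a-u_0)^2$. Either curve meets each $\Gamma_p$ in at most two points. Since $E_{j+1}$ lies on $N_j$ of these parabolas, $\mu_{j+1}\le2N_j$.

Take $s_0=\lceil4/c\rceil$. The lines from $E_0$ are tangent to one conic, so $\mu_0=2$, and the hypotheses of \eqref{eq:beck} hold for $j=0$. If they hold for $j$, then $N_{j+1}\ge4N_j\ge2\mu_{j+1}$, so they hold for $j+1$. Thus $cN_{j+1}\ge(cN_j)^2$ for all $j$, and $N_j\ge cN_j\ge4^{2^j}$.
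\end{proof}

\begin{rem}
Take $q=2$ in part (1), so that there are $2n(n-1)$ linear inputs with two variables each. Every single order, and $\Hp$ as well, cuts the last axis at $2^{2^{n-1}}$ or more points. Theorem~\ref{thm:main}(3) and Theorem~\ref{thm:two} each need only $2^{O(n\log n)}$ cuts.
\end{rem}

\section{Conclusion}

If one asks for sample points or for the elimination of a quantifier block, and not for a full CAD, then the pruning rules of Fourier--Motzkin elimination are valid for arbitrary polynomials. They lower the exponent of the number of inputs from $2^m$ to the optimal $m+1$. Mixing variable orders helps in the worst case when the order is chosen separately for each admissible subfamily. For inputs with two variables each, it removes the double exponent entirely, which the gcd over all orders does not do.

We have not removed the double exponent in the degree for general inputs. For a family consisting of one polynomial, the rank test discards nothing. We have also not implemented the algorithms, so their practical gain remains to be measured.

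\end{document}
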